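\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Cech}{\v{C}ech}

\title{A Short Proof of Dimensionality Reduction for\\ Persistent Homology with Gaussian Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boissonnat and Dutta~[arXiv 2023] state that Random Fourier Features preserve, up to a relative error $\e$, the \Cech{} filtration of the Gaussian kernel power distance. The target dimension is $(i)$ $O(\e^{-2}\log n)$ for $n$ points, and $(ii)$ $O(D\e^{-2}\log(Dr/\e))$ for a subset of $\R^D$ whose diameter is at most $r$ bandwidths. We give a short, self-contained proof of both bounds. It covers the recomputed kernel weights of every point set. The original argument has a gap at this step, and later proofs impose conditions on the data. We also make the $o(1)$ term of the theorem explicit, and show that it cannot be removed.

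There are two ingredients. One is the classical dual formula for the radius of a minimum enclosing ball. The other is the observation that, seen from the data point nearest to the kernel mean, all the weights have their heavy tails in one common function. Distances and weights then follow from the same Chernoff bound.
\end{abstract}

\section{Introduction}

Persistent homology describes a point cloud through a growing family of simplicial complexes. To make it less sensitive to outliers, Phillips, Wang and Zheng~\cite{PWZ} measure distances with a Gaussian kernel, and weight each point by its squared kernel distance to the whole data set. The result is the \emph{Gaussian kernel power distance} (GKPD). It is natural to ask for a low-dimensional Euclidean point set with nearly the same filtration.

\paragraph*{Random Projections and Persistent Homology}
Sheehy~\cite{Sheehy} and Lotz~\cite{Lotz} showed that a map which nearly preserves Euclidean distances nearly preserves the \Cech{} filtration. Lotz identifies this as a form of Kirszbraun's intersection property. Arya et al.~\cite{ABDL} extended it to the $k$-distance, whose weights are recomputed after the projection.

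\paragraph*{Random Features and the Kernel Distance}
For the Gaussian kernel, the projection is replaced by the Random Fourier Features (RFF) of Rahimi and Recht~\cite{RR}. Chen and Phillips~\cite{CP} proved that these preserve pairwise kernel distances with relative error; see also Cheng et al.~\cite{CJWW}. Boissonnat and Dutta~\cite[Theorem~13]{BD23} combined this with a study of minimum enclosing power balls to obtain the theorem considered here.

Their argument infers that the weights are preserved from the fact that the distances are~\cite[Corollary~10]{BD23}. However, a weight is a \emph{difference} of two averages of squared distances, and it can be arbitrarily smaller than either. The conference version~\cite{BD24} uses a new concentration inequality for Gaussian cosine chaoses, and assumes a high stable rank. S.~Dutta and K.~Dutta~\cite{DD1,DD2} treat manifolds and more general kernels, and derive the weights from the distances at a price. In~\cite[Theorem~8]{DD2} the error is multiplied by $(3+\|\mu\|)/(1-\|\mu\|)$, where $\mu$ is the kernel mean, and this factor is unbounded as the data set shrinks. We know of no earlier complete proof for arbitrary point sets.

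\subsection{Our Contribution}
We prove the theorem of~\cite{BD23} in both of its cases, with the weights recomputed in the image and with no condition on stable rank or on $\|\mu\|$. The formal statement is Theorem~\ref{thm:main} in Section~\ref{sec:main}. For target dimension $t$ and failure probability $\delta$, the unspecified $o(1)$ in the original interleaving factor becomes $O(\log^2(2/\delta)/t)$. This is not uniform in $\delta$, and we show that a version uniform in $\delta$ would be false.

The proof is simpler in three respects.
\begin{enumerate}
\item One identity replaces the five geometric lemmas of~\cite{BD23}.
\item Distances and weights are treated together, by a second-order Taylor estimate and a Chernoff bound. Neither the Chen--Phillips theorem nor a chaos inequality is used.
\item Case $(ii)$ needs one net in a Euclidean ball. There is no separate net for short distances as in~\cite{CP}, and no chaining as in~\cite{DD2}.
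\end{enumerate}
The step we believe to be new is the Envelope Lemma (Lemma~\ref{l:env}), with the tail bound for the kernel mean on which it rests. The other tools are standard, and are credited where they appear.

\paragraph*{Organization of paper}
Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:balls} contains the geometry, and Section~\ref{sec:dist} the probability. The theorem is stated and proved in Section~\ref{sec:main}, which ends with the lower bound. Section~\ref{sec:concl} raises two questions.

\section{Background}\label{sec:back}

Throughout, $C$ and $c$ are positive absolute constants whose values may change between occurrences, and $|\cdot|$ is the Euclidean norm.

\subsection{Weighted \Cech{} Filtrations}
Let $(x_p)_{p\in P}$ be finitely many points of a real Hilbert space $\calH$, with real weights $w_p$. The squared radius of a simplex $\emptyset\ne\tau\subseteq P$ is
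\[
\rad^2(\tau)=\min_{z\in\calH}\ \max_{p\in\tau}\ \bigl(\|z-x_p\|^2-w_p\bigr).
\]
The weighted \Cech{} complex at scale $\alpha\ge0$ consists of the simplices with $\rad^2(\tau)\le\alpha^2$. Filtrations $(F_\alpha)$ and $(F'_\alpha)$ are \emph{$\beta$-interleaved} if $F_{\alpha/\beta}\subseteq F'_\alpha\subseteq F_{\alpha\beta}$ for all $\alpha$. Our weights will be non-positive, so this says that the two radii of each simplex agree within a factor $\beta$.

\subsection{Gaussian Kernel Power Distance; Random Fourier Features}
The Gaussian kernel is $K(x,y)=e^{-|x-y|^2/2\sigma^2}$. By rescaling we take $\sigma=1$. Let $\omega$ be a standard Gaussian vector in $\R^D$. From now on, the lifting space is the space of square-integrable complex functions of $\omega$, viewed as a real Hilbert space with $\|g\|^2=\E|g(\omega)|^2$. The functions $\phi_x(\omega)=e^{i\ip{\omega,x}}$ satisfy $\ip{\phi_x,\phi_y}=K(x,y)$, so the kernel distance is $\|\phi_x-\phi_y\|$.

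Let $P\subset\R^D$ have $n$ points, and let $\mu=\frac1n\sum_{p\in P}\phi_p$ be its kernel mean. The kernel weight of $p$ is
\[
w(p)=-\|\phi_p-\mu\|^2=-\frac1n\sum_{q\in P}\|\phi_p-\phi_q\|^2+\frac1{2n^2}\sum_{q,q'\in P}\|\phi_q-\phi_{q'}\|^2 .
\]
The \emph{GKPD filtration} is the \Cech{} filtration of the points $\phi_p$ with weights $w(p)$. We denote its radii by $\rad$.

For $t=2m$, draw independent copies $\omega_1,\dots,\omega_m$ of $\omega$. The RFF map is
\[
f(x)=m^{-1/2}\bigl(\phi_x(\omega_1),\dots,\phi_x(\omega_m)\bigr)\in\mathbb{C}^m=\R^t .
\]
The \emph{image filtration} is that of the points $f(p)$ with the recomputed weights $w_t(p)=-|f(p)-\frac1n\sum_qf(q)|^2$. We denote its radii by $\rad_t$. Writing $\E_mY=\frac1m\sum_jY(\omega_j)$ and $\|g\|_m^2=\E_m|g|^2$, we have
\begin{equation}\label{eq:emp}
|f(p)-f(q)|=\|\phi_p-\phi_q\|_m,\qquad w_t(p)=-\|\phi_p-\mu\|_m^2 .
\end{equation}
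So passing to the image just replaces $\|\cdot\|$ by the seminorm $\|\cdot\|_m$.

\subsection{Exponential Tails}
For a complex random variable $X$, let $\|X\|_\psi=\inf\{s>0:\E e^{|X|/s}\le2\}$ be the sub-exponential norm (see e.g.~\cite{Ver}). It is a norm, it is monotone in $|X|$, and it is finite for $1$, $G$ and $G^2$, where $G$ is a standard Gaussian variable. If $\|X\|_\psi\le s$, then $\E|X|^k\le k!\,s^k$ for $k=1,2,\dots$, and $\Pr[|X|>u]\le2e^{-u/s}$.

\section{Radii of Enclosing Power Balls}\label{sec:balls}

All the geometry we need is the weighted form of the classical dual of the minimum enclosing ball problem~\cite{EH}. The Decomposition Lemma of~\cite{BD23} gives the expression below at one particular $\lambda$. Writing it as a maximum makes the comparison of radii immediate.

\begin{lemma}[Duality Lemma]\label{l:dual}
For weighted points in any real Hilbert space,
\[
\rad^2(\tau)=\max_\lambda F(\lambda),\qquad
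F(\lambda)=\frac12\sum_{p,q\in\tau}\lambda_p\lambda_q\|x_p-x_q\|^2-\sum_{p\in\tau}\lambda_pw_p,
\]
where $\lambda$ ranges over the probability vectors on $\tau$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:dual}]
Put $x_\lambda=\sum_p\lambda_px_p$. Expanding squares gives $F(\lambda)=\sum_p\lambda_p(\|x_p\|^2-w_p)-\|x_\lambda\|^2$. Hence, for all $z$ and $\lambda$,
\[
\max_p\bigl(\|z-x_p\|^2-w_p\bigr)\ \ge\ \sum_p\lambda_p\bigl(\|z-x_p\|^2-w_p\bigr)=F(\lambda)+\|z-x_\lambda\|^2\ \ge\ F(\lambda).
\]
Now let $\lambda$ maximize $F$. The derivative of $F$ at $\lambda$, along the segment towards the point mass at $q$, equals $\|x_\lambda-x_q\|^2-w_q-F(\lambda)$. It is non-positive for every $q\in\tau$, so $z=x_\lambda$ gives equality above.
\end{proof}

\section{Low Distortion for Distances and Weights}\label{sec:dist}

Assume $n\ge2$. Translating $P$ multiplies $\mu$ and every $\phi_p$ by the same function of modulus one, which affects no distance or weight on either side. We may therefore \emph{place the origin at a point $p\in P$ that minimizes $\|\phi_p-\mu\|$}. Set $h=\phi_0-\mu=1-\mu$. Since $|\phi_p-\phi_q|=|\phi_{p-q}-1|$, the functions whose norms must be preserved form the family
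\[
\calG=\{\phi_{p-q}-1:\ p,q\in P,\ p\ne q\}\ \cup\ \{\phi_p-\mu:\ p\in P\},\qquad|\calG|\le n^2 .
\]
By the choice of origin and the triangle inequality, each $g\in\calG$ can be written as
\begin{equation}\label{eq:split}
g=(\phi_x-1)+bh,\qquad\text{with}\quad b\|h\|\le\|g\|\quad\text{and}\quad\|\phi_x-1\|\le2\|g\|,
\end{equation}
where $x\in P-P$ and $b\in\{0,1\}$. Let $a(x)=\min(1,|x|^2)$. The concavity of $s\mapsto1-e^{-s/2}$ gives
\begin{equation}\label{eq:a}
\tfrac12\|\phi_x-1\|^2=\E(1-\phi_x)=1-e^{-|x|^2/2}\ \ge\ a(x)/3 .
\end{equation}
In particular $\|h\|\ge\E h>0$, and no member of $\calG$ has norm zero. Put $Z_g=|g|^2/\|g\|^2$. Then $\E Z_g=1$, and our aim is to show that $\E_mZ_g$ is close to $1$.

\subsection{A Common Envelope}

The variables $Z_g$ need not have uniformly exponential tails. The next lemma confines this defect to a single function $U$, which does not depend on $g$.

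\begin{lemma}[Envelope Lemma]\label{l:env}
There are non-negative functions $U$ and $(V_g)_{g\in\calG}$, all of $\psi$-norm at most an absolute constant $A$, such that $Z_g\le V_g+U^2$ for every $g\in\calG$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:env}]
By~\eqref{eq:split}, the inequality holds with $V_g=2|\phi_x-1|^2/\|g\|^2$ and $U=\sqrt2\,|h|/\|h\|$. The function $|\phi_x-1|^2\le\min(4,\ip{\omega,x}^2)$ has $\psi$-norm at most $Ca(x)$, and $a(x)\le6\|g\|^2$ by~\eqref{eq:split} and~\eqref{eq:a}. Thus $\|V_g\|_\psi\le C$.

For $U$, we remove the linear part of the short vectors, as in the L\'evy--Khintchine formula. Let $p'=p$ if $|p|\le1$, and $p'=0$ otherwise. Then $|1-\phi_p+i\ip{\omega,p'}|$ is at most $\ip{\omega,p}^2/2$ in the first case, and at most $2$ in the second. In both cases its $\psi$-norm is at most $Ca(p)$. Averaging over $P$, with $v=\frac1n\sum_pp'$, and using~\eqref{eq:a}, we get
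\[
\|h+i\ip{\omega,v}\|_\psi\ \le\ \frac Cn\sum_{p\in P}a(p)\ \le\ C\,\E h\ \le\ C\|h\| .
\]
The linear part is Gaussian, so
\[
\|\ip{\omega,v}\|_\psi\ \le\ C\|\ip{\omega,v}\|\ \le\ C\bigl(\|h\|+\|h+i\ip{\omega,v}\|\bigr)\ \le\ C\|h\| .
\]
Adding the two bounds gives $\|h\|_\psi\le C\|h\|$, that is, $\|U\|_\psi\le C$.
\end{proof}

\subsection{Concentration}

We now truncate and apply the usual Chernoff argument. For pairwise distances, exponential tails are used in the revised version of~\cite{CP}, and truncation in~\cite{CJWW,DD2}.

\begin{lemma}\label{l:chernoff}
Let $U,V\ge0$ be functions of $\omega$ with $\psi$-norm at most $A$, let $B\ge1$ and $L>0$, and suppose that $0\le Y\le V+\min(U,B)^2$. Then, with probability at least $1-2e^{-L}$,
\[
|\E_mY-\E Y|\le C\,(1/B+BL/m).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:chernoff}]
Let $s=1/(4AB)$. Then $2sY\le(V+U)/(2A)$, so $\E e^{2sY}\le2$. Also $\E Y^4\le\E(V+U^2)^4\le C$, and Cauchy--Schwarz gives $\E[Y^2e^{sY}]\le C$. From $e^u\le1+u+u^2e^{|u|}$ we obtain $\E e^{\pm sY}\le\exp(\pm s\,\E Y+Cs^2)$. By independence and Markov's inequality applied to $\exp(\pm sm\,\E_mY)$, each of the two events $\pm(\E_mY-\E Y)>Cs+L/(sm)$ has probability at most $e^{-L}$.
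\end{proof}

Because $U$ is shared by all of $\calG$, its large values stay out of the union bound.

\begin{lemma}[Distortion Lemma]\label{l:finite}
Let $\e,\delta\in(0,1)$ and $\ell=\log(8/\delta)$. Fix a non-empty $\calN\subseteq\calG$, and let $m\ge\e^{-2}\log(8|\calN|/\delta)$. With probability at least $1-3\delta/4$, every $g\in\calN$ satisfies
\begin{equation}\label{eq:goal}
1-C\e\ \le\ \E_mZ_g\ \le\ 1+C\e+C\ell^2/m .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:finite}]
Take $U$ and $V_g$ from Lemma~\ref{l:env}. Put $R=U^2\,\one\{U>1/\e\}$ and $Y_g=\max(Z_g-R,0)$. Then
\[
Y_g\le Z_g\le Y_g+R,\qquad Y_g\le V_g+\min(U,1/\e)^2,\qquad\E R\le\e\,\E U^3\le C\e .
\]
In particular $|\E Y_g-1|\le C\e$. Apply Lemma~\ref{l:chernoff} to each $Y_g$, with $B=1/\e$ and $L=\log(8|\calN|/\delta)\le\e^2m$. Outside an event of probability at most $\delta/4$, we get $|\E_mY_g-1|\le C\e$ for all $g\in\calN$.

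It remains to bound the single quantity $\E_mR$. This time take $B=1/\e+A(\ell+\log m)$. The probability that some $U(\omega_j)$ exceeds $B$ is at most $2me^{-B/A}\le\delta/4$. Apply Lemma~\ref{l:chernoff} to $R\,\one\{U\le B\}$, with $V=0$ and $L=\ell$. Outside this event and one more of probability at most $\delta/4$,
\[
\E_mR\ \le\ C\e+\frac{CB\ell}m\ \le\ C\e+C\,\frac{\ell^2+\log^2m}m\ \le\ C\e+\frac{C\ell^2}m .
\]
Here we used $\ell\le\e^2m$, and $(\log^2m)/m\le C/\sqrt m\le C\e$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:main}

\begin{theorem}[{cf.~\cite[Theorem~13]{BD23}}]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\sigma>0$ and $\e,\delta\in(0,1)$, let $P\subset\R^D$ be finite, and let $t$ be even. Suppose that either
\begin{enumerate}
\item[(i)] $P$ has $n$ points, and $t\ge C_0\,\e^{-2}\log(n/\delta)$; or
\item[(ii)] $P$ has diameter at most $r\sigma$, where $r\ge2$, and $t\ge C_0\,D\e^{-2}\log(Dr/(\e\delta))$.
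\end{enumerate}
Put $\eta=C_0\log^2(8/\delta)/t$. With probability at least $1-\delta$, every simplex $\tau\subseteq P$ satisfies
\begin{equation}\label{eq:main}
(1-\e)\,\rad^2(\tau)\ \le\ \rad_t^2(\tau)\ \le\ (1+\e+\eta)\,\rad^2(\tau).
\end{equation}
In that event the GKPD filtration and the image filtration are $((1-\e)^{-1/2}+\eta)$-interleaved. In particular they are $((1-\e)^{-1}+o(1))$-interleaved as $t\to\infty$ with $\delta$ fixed, and $(1-\e)^{-1}$-interleaved whenever $\eta\le\e$. The image points and their weights are computed with $O(nt)$ inner products in $\R^D$ and $O(nt)$ further operations.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a single point both radii vanish, so let $|P|\ge2$. It suffices to prove that~\eqref{eq:goal} holds on all of $\calG$ with probability at least $1-\delta$. Indeed, replacing $\e$ by $\e/C$, which only changes $C_0$, then gives
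\[
(1-\e)\|g\|^2\le\|g\|_m^2\le(1+\e+\eta)\|g\|^2\qquad\text{for all }g\in\calG .
\]
By Lemma~\ref{l:dual},
\[
\rad^2(\tau)=\max_\lambda\Bigl(\frac12\sum_{p,q\in\tau}\lambda_p\lambda_q\|\phi_p-\phi_q\|^2+\sum_{p\in\tau}\lambda_p\|\phi_p-\mu\|^2\Bigr),
\]
and by~\eqref{eq:emp}, $\rad_t^2(\tau)$ is the same expression with $\|\cdot\|_m$ in place of $\|\cdot\|$. All coefficients are non-negative, so~\eqref{eq:main} follows term by term. The interleavings follow from $\sqrt{1+\e+\eta}\le(1-\e)^{-1/2}+\eta$ and $\sqrt{1+2\e}\le(1-\e)^{-1}$. The operation count is read off the definitions of $f$ and $w_t$.

\medskip\noindent\emph{Case (i).} Apply Lemma~\ref{l:finite} with $\calN=\calG$, which has at most $n^2$ elements.

\medskip\noindent\emph{Case (ii).} We apply the same lemma to a net. As in~\cite{RR}, the Lipschitz constant is controlled by Markov's inequality. For each $g\in\calG$, fix a representation~\eqref{eq:split} and put $y=x/\|g\|$ and $z=b\|h\|/\|g\|$. Then
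\[
u_g:=\frac g{\|g\|}=i\ip{\omega,y}\int_0^1e^{is\ip{\omega,x}}\,ds+z\,\frac h{\|h\|}.
\]
We have $|x|\le r$ and $0\le z\le1$, and $|y|\le3r$ because $a(x)\le6\|g\|^2$. So $\theta_g=(x,y,z)$ lies in the ball of radius $4r$ in $\R^{2D+1}$. Changing $y$, $x$ and $z$ in turn shows that
\[
|u_g-u_{g'}|\le\Lambda\,|\theta_g-\theta_{g'}|,\qquad\text{where}\quad\Lambda=|\omega|+3r|\omega|^2+|h|/\|h\| .
\]
Since $\E|\omega|^4\le3D^2$, we have $\|\Lambda\|\le8rD$. Put $\rho=\e\sqrt\delta/(16rD)$. Markov's inequality for $\|\Lambda\|_m^2$ gives $\rho\|\Lambda\|_m\le\e$ with probability at least $1-\delta/4$.

Let $\calN$ be a maximal subset of $\calG$ whose parameters $\theta_g$ are pairwise more than $\rho$ apart. It is chosen without reference to the sample. Comparing volumes gives $|\calN|\le(1+8r/\rho)^{2D+1}$, so $\log(8|\calN|/\delta)\le CD\log(Dr/(\e\delta))$ and Lemma~\ref{l:finite} applies. Hence, with probability at least $1-\delta$, inequality~\eqref{eq:goal} holds on $\calN$, and every $g\in\calG$ has some $g'\in\calN$ with $\|u_g-u_{g'}\|_m\le\e$. As $\E_mZ_g=\|u_g\|_m^2$, it follows that
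\[
|\E_mZ_g-\E_mZ_{g'}|\le\e\,(2\|u_{g'}\|_m+\e)\le\e\,(2+\E_mZ_{g'}).
\]
Thus~\eqref{eq:goal} holds on all of $\calG$, with a larger constant.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} makes three conventions explicit.
\begin{enumerate}
\item Centers of balls range over the lifting space, as in~\cite[Sections~3--4]{BD23} and~\cite{DD2}. With centers restricted to $\R^D$ the theorem would be false. The squared radius of the edge of a two-point set would tend to $5/2$ as the points move apart, whereas $\rad_t^2=|f(p)-f(q)|^2/2\le2$.
\item The statement in~\cite{BD23} allows any $r>0$. Some lower cutoff is needed, since the logarithm becomes negative as $r\to0$. Sets of smaller diameter are covered by $r=2$.
\item The time bound $O(nt)$ counts an inner product in $\R^D$ as one step. The number of arithmetic operations is $O(nDt)$.
\end{enumerate}
\end{remark}

The last proposition is not needed for the theorem. It shows that the term $\eta$ in~\eqref{eq:main} has the right order for small $\delta$.

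\begin{proposition}\label{p:lower}
For all $n\ge3$, $m\ge1$ and $\gamma>0$, there is an $n$-point set $P\subset\R$ of arbitrarily small diameter, with $0\in P$, such that
\[
\Pr\bigl[\rad_t^2(\{0\})>(1+\gamma)\,\rad^2(\{0\})\bigr]\ \ge\ c\,e^{-\sqrt{3m\gamma}} .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
Take an $n$-point set $Q\subset\R$ that contains $0$ and has mean zero. Let $\kappa$ be its mean square, and let $P=sQ$. By Taylor's formula, $(1-\mu(\omega))/s^2$ has modulus at most $\kappa\omega^2/2$, and tends to $\kappa\omega^2/2$ as $s\to0$. By dominated convergence, for every sample,
\[
\frac{\rad_t^2(\{0\})}{\rad^2(\{0\})}=\frac{\|1-\mu\|_m^2}{\|1-\mu\|^2}\ \longrightarrow\ \frac1{3m}\sum_{j=1}^m\omega_j^4 .
\]
The limit exceeds $1+\gamma$ if $\sum_{j\ge2}(\omega_j^4-3)\ge0$ and $\omega_1^4>3+3m\gamma$. These two events are independent. The probability of the first is positive for each $m$ and tends to $1/2$ by the central limit theorem, so it is at least $c$. The second has probability at least $ce^{-\sqrt{3m\gamma}}$, because $\Pr[|G|>u]\ge ce^{-u^2}$. Fatou's lemma now gives the claim for all sufficiently small $s$.
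\end{proof}

Consequently, a $\beta$-interleaving that holds for each data set with failure probability at most $\delta<c$ requires $\beta^2\ge1+\log^2(c/\delta)/(3m)$. At the smallest dimensions allowed in $(i)$ and $(ii)$, this bound tends to infinity as $\delta\to0$ with the other parameters fixed. So the $o(1)$ of~\cite[Theorem~13]{BD23} cannot be uniform in $\delta$.

\section{Conclusion}\label{sec:concl}

The RFF map replaces an $L^2$ norm by its empirical version, and the \Cech{} radii are monotone in the norms of at most $n^2$ functions. Each of these is a difference of two lifted points, plus possibly the one function $h$, which alone accounts for the term $\eta$. It would be interesting to know whether the same splitting removes the dependence on $\|\mu\|$ for the scale-mixture kernels of~\cite{DD2}, and whether sampling the frequencies from another distribution, with suitable reweighting, removes $\eta$.

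\end{document}
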